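# Order Is Enough: Optimal Importance Weights for Low-Rank Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers save memory by training an $m\times n$ weight matrix inside a rank-$r$ subspace, which is periodically chosen from one mini-batch gradient. SARA samples this subspace from the gradient's singular vectors, with weights proportional to the singular values. We ask which weights are best. For every bound on the gradient spectrum, we determine how many subspaces are needed to reach an approximate stationary point, up to constant factors in the count and the accuracy. The lower bound allows arbitrary selection within the gradient's column space and unlimited work inside each subspace. The weights $1/(i+r)$, which use only the order of the singular values, come within $O(\log(m/r))$ of this count for all spectra and accuracies at once. No fixed sampling rule avoids the logarithm. In contrast, every power of the singular values loses a polynomial factor, even when mixed with uniform sampling. The loss is $\sqrt{m/r}$ for SARA's power $1$, and the best power is $\sqrt2$.

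## 1 Introduction

Optimizer states take up much of the memory used to pretrain a large language model. Low-rank optimizers shrink them by confining updates to an $r$-dimensional subspace that is replaced from time to time. GaLore [2] uses the leading singular vectors of a mini-batch gradient, and GoLore [3] uses a uniformly random subspace. Zhang et al. [1] observed that the leading subspace freezes during training. Their method, SARA, samples singular vectors with weights proportional to the singular values, and it outperformed both alternatives in their experiments.

The guarantee in [1] depends on the weights only through the smallest inclusion probability. Uniform sampling maximizes that number, so the analysis neither explains why importance weights help nor says which to use. This leaves a basic question:

> *Which sampling weights let a low-rank optimizer converge with the fewest subspaces?*

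Each sampled subspace costs a full gradient and an SVD. Counting subspaces also separates the quality of the selection rule from that of the optimizer run inside them. Our contributions are as follows.

- We find the optimal count for every spectral envelope (Theorem 3.4). The lower bound applies to momentum SGD, Adam and their variants, with any refresh period.
- We propose **harmonic sampling**, which gives the $i$-th singular vector weight $1/(i+r)$. Its overhead is $O(\log(m/r))$, which is optimal (Theorem 3.5).
- We show that weights $\sigma_i^p$ have overhead at least of order $(m/r)^{\max\{1-p/2,\,1-1/p\}}$. For $1\le p\le2$, mixing with uniform sampling attains this bound (Theorem 3.6).
- On power-law spectra, we prove that SARA is polynomially better than GoLore, and harmonic sampling is polynomially better than SARA (Corollary 4.1).

**Roadmap.** Section 2 defines the methods under study. Section 3 gives the new rule and the main theorems, and Section 4 applies them to power laws. Section 5 covers related work and Section 6 concludes. Proofs are in Appendix A.

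## 2 Preliminaries

We consider one weight matrix $X\in\mathbb R^{m\times n}$ with $m\le n$, and write $M=m/r$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants whose values may change.

**Low-rank methods.** A method starts at $X_0=0$. In period $t$ it receives a stochastic gradient $G_t$ at $X_t$ and chooses a rank-$r$ orthogonal projector $\Pi_t$. It then visits and queries any finite number of points of $X_t+\Pi_t\mathbb R^{m\times n}$, ending at $X_{t+1}$. We impose two conditions.

- **(M1)** Given the past and $G_t$, the law of $\Pi_t$ is invariant under the orthogonal maps that fix the column space of $G_t$ pointwise.
- **(M2)** A column of $X$ stays zero until some received gradient is nonzero in that column.

Condition (M1) says that the rule has no preferred direction outside the gradient. Inside the gradient's column space it is unrestricted. GaLore, GoLore and SARA satisfy (M1), with the tie-breaking below. Low-rank momentum SGD, Adam, Adafactor and Adam-mini satisfy (M2), with or without re-projection of their states.

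**Sampling rules.** Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $G$. Let $u_1,\dots,u_m$ be a left singular basis, chosen uniformly at random when it is not unique. A *sampling rule* keeps $r$ of these vectors, drawing the indices from a law that depends only on $\sigma$. We write $\pi_i(\sigma)$ for the probability of keeping $u_i$.

Our examples draw successively without replacement with weights $w_i$, and draw uniformly once the remaining weights vanish. The *power rule* has $w_i=\sigma_i^p$. It is uniform for $p=0$, SARA for $p=1$, and GaLore for $p=\infty$. A *hedged* rule switches to uniform sampling with probability $1/2$.

Let $W$ be the total weight and $W'$ the total without the $r$ largest weights. Each draw picks an undrawn index $i$ with probability between $w_i/W$ and $w_i/W'$. Since $(1-x)^r\le1/(1+rx)$,

$$\frac{rw_i}{W+rw_i}\le\pi_i\le\frac{rw_i}{W'}.\tag{1}$$

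## 3 Methodology

We first measure how well a spectrum can hide the true gradient (Section 3.1). We then give the new rule (Section 3.2) and its guarantees (Section 3.3).

### 3.1 How a Spectrum Hides the Gradient

Suppose the mini-batch gradient has singular values $s_1\ge\dots\ge s_m$. A true gradient component of size $b_i\le s_i$ can be carried by the $i$-th singular vector, tilted towards noise. Selecting that vector then captures only $(b_i^2/s_i)^2$ of the squared gradient norm. Spreading a gradient of norm $\epsilon<\|s\|$ so as to equalize these amounts leads to the level $\lambda=\lambda(s,\epsilon)$ that solves

$$\sum_i s_i\min\{s_i,\lambda\}=\epsilon^2 .$$

Define

$$d(s,\epsilon)=\frac{\epsilon^2}{\lambda^2},\qquad \kappa(s,\epsilon)=\min\Big\{M,\ \frac{\|s\|^2}{\epsilon^2}+\frac{d(s,\epsilon)}r\Big\}.$$

Here $d$ measures the number of directions among which the signal can hide. It always satisfies $d\le\|s\|_1^2/\epsilon^2$.

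### 3.2 Harmonic Sampling

If $s$ and $\epsilon$ are known, it suffices to run hedged SARA on the indices whose $s_i$ exceed a level of this kind. Algorithm 1 needs neither quantity. It spends about the same budget on each dyadic range of indices beyond $r$.

> **Algorithm 1: Harmonic subspace selection**
> 1. Compute the left singular vectors $u_1,\dots,u_m$ of $G$, in order of decreasing singular value.
> 2. Draw $r$ indices without replacement, with weights $w_i=1/(i+r)$.
> 3. Return the selected vectors.

Only the weights differ from SARA, so the time and memory per refresh are the same.

### 3.3 Provable Optimality

**Assumption 3.1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 3.2 (Spectral envelope).** A query at $X$ returns a fresh random matrix $G$ with $\mathbb EG=\nabla f(X)$ and $\sigma_i(G)\le s_i$ for all $i$.

Let $0<\epsilon\le\|s\|$ and $N=L\Delta/\epsilon^2\ge1$. Let $K^*(s,\epsilon)$ be the least $K$ for which some method has the following guarantee: on every such problem, for every $n$, it visits a point with $\|\nabla f\|\le\epsilon$ within $K$ periods with probability at least $2/3$. Define $K_{\mathcal R}(s,\epsilon)$ likewise for methods that use a given rule $\mathcal R$.

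**Lemma 3.3 (Projection error; see Appendix A.1).** *Let $j$ be the number of $s_i$ exceeding $\lambda(s,\epsilon/2)$. Suppose that a sampling rule satisfies, for every spectrum $\sigma\le s$,*

$$\sum_{i\le j,\ \sigma_i>0}\frac{\sigma_i^2}{\pi_i(\sigma)}\le B,\qquad \min_i\pi_i(\sigma)\ge\pi_{\min}\ge 0.$$

*Put $\delta=\max\{\epsilon^2/(4B),\pi_{\min}\}$. Whenever $\|\nabla f(X)\|\ge\epsilon$,*

$$\mathbb E\|(I-\Pi)\nabla f(X)\|^2\le(1-\delta)\|\nabla f(X)\|^2 .$$

*Consequently $K_{\mathcal R}(s,\epsilon)\le\lceil12N/\delta\rceil$.*

Our main theorem shows that $\kappa$ governs all low-rank methods.

**Theorem 3.4 (Optimal number of subspaces; see Appendices A.1 and A.4).** *For every $s$ and $\epsilon$,*

$$K^*(s,\epsilon)\le CN\kappa(s,\epsilon/2).$$

*There is an absolute constant $C_*$ such that, if $M\ge C_*$ and $C_*^3\le N\le\min\{\|s\|^2/\epsilon^2,\ e^{m/C_*}\}$, then*

$$K^*(s,\epsilon)\ge cN\kappa(s,C_*\epsilon).$$

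We therefore define the *overhead* of a fixed rule $\mathcal R$ as

$$\sup_{s,\epsilon,L,\Delta}\ \frac{K_{\mathcal R}(s,\epsilon)}{N\kappa(s,\epsilon/2)}.$$

Up to a constant, a lower bound on the overhead is also a lower bound on the worst ratio $K_{\mathcal R}/K^*$.

**Theorem 3.5 (Harmonic sampling is optimal; see Appendices A.1 and A.4).** *Harmonic sampling has overhead at most $C\log(1+M)$. If $M\ge C$, every sampling rule has overhead at least $c\log M$.*

**Theorem 3.6 (Powers of the singular values; see Appendices A.1 and A.4).** *Let $\gamma(p)=\max\{1-p/2,\ 1-1/p\}$ and $M\ge C$. For $0\le p\le\infty$, the power rule has overhead at least $cM^{\gamma(p)}$, whether hedged or not. For $1\le p\le2$, the hedged power rule has overhead at most $CM^{\gamma(p)}$.*

Thus singular values and their squares tie at $\sqrt M$. The best power is $p=\sqrt2$, with overhead $M^{1-1/\sqrt2}\approx M^{0.29}$. Small powers waste draws on many tiny singular values, while large powers waste them on a few large, noisy ones.

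For comparison, the parameter choices in [1, Theorem 3.4] and [3] use on the order of $N\pi_{\min}^{-3/2}\ge NM^{3/2}$ subspaces. Drawing an unbiased low-rank estimator [4–7] at every SGD step gives $O(N(\|s\|^2+\|s\|_1^2/r)/\epsilon^2)$ by the standard analysis. Up to constants, $N\kappa$ is never larger than either bound, and it is polynomially smaller on the spectra below.

## 4 Results for Power-Law Spectra

The separations above already occur for smoothly decaying spectra.

**Corollary 4.1 (See Appendix A.4).** *Fix $\alpha\in(1/2,1)$ and let $s_i=(1+i/r)^{-\alpha}$. For each integer $u\in[C_\alpha,M/C_\alpha]$ there is an accuracy $\epsilon$ with $\epsilon^2/\|s\|^2\asymp u^{1-2\alpha}$ at which the following bounds hold, for $N$ as in Theorem 3.4. Constants depend only on $\alpha$.*

| Selection rule | Subspaces needed, divided by $N$ |
|---|---|
| GaLore or GoLore | $\Omega(M)$ |
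| SARA | $\Theta(u^\alpha M^{1-\alpha})$ |
| Harmonic sampling | $O(u\log M)$ |
| Best possible | $\Theta(u)$ |

SARA's cost is a weighted geometric mean of the optimal cost and the cost of a random subspace. Harmonic sampling removes the polynomial dependence on the width.

## 5 Related Work

**Subspace selection.** He et al. [3] showed that noise can stall GaLore with any inner optimizer, and proved convergence for random subspaces. Our lower bound extends this kind of obstruction from one rule to all rules satisfying (M1). Bai et al. [9] combine principal and random directions. Thomas [10] reports that gradient spectra have no gap at rank $r$, which motivates bounds in terms of the whole spectrum.

**Optimal sampling.** Probabilities proportional to singular values, capped at one, minimize the variance of an unbiased low-rank estimator [4–7]; see also [8]. The quantity $\sum\sigma_i^2/\pi_i$ in Lemma 3.3 comes from that literature, where the target is the observed matrix. Our target is its unknown mean, which changes the best weights. The idea that harmonic weights compete with every decreasing distribution is classical in universal coding [13]. Rank-based priorities also appear in experience replay [14].

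**Lower bounds.** We use the zero-chain method of Carmon et al. [11] and, like Arjevani et al. [12], a smoothed indicator of progress along the chain. Those bounds count gradient queries. To count subspaces, we make each link require one matrix block to travel between two fixed targets. Reusing this block keeps the gradient within the prescribed spectrum.

## 6 Conclusion

The number of subspaces a low-rank optimizer needs is governed by one explicit function of the gradient spectrum. Sampling by singular value can be polynomially better than uniform sampling, but every fixed power is polynomially suboptimal. Sampling by order alone loses only a logarithm, which no fixed sampling rule can avoid.

## Appendix A: Proof Details

### A.1 Upper Bounds

In this subsection, $\lambda$, $d$ and $\kappa$ are evaluated at $(s,\epsilon/2)$. Put $S=\sum_{i\le j}s_i$ and $\nu^2=\|s\|^2+\epsilon^2d/(4r)$. The definitions give

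$$\lambda S+\sum_{i>j}s_i^2=\frac{\epsilon^2}4,\qquad \|s\|^2+\frac{S^2}r\le\nu^2,\qquad \kappa=\min\Big\{M,\frac{4\nu^2}{\epsilon^2}\Big\}.\tag{2}$$

**Proof of Lemma 3.3.** Let $A=\nabla f(X)$. Then

$$\mathbb E\|\Pi A\|^2=\mathbb E\sum_i\pi_i\|A^\top u_i\|^2\ge\pi_{\min}\|A\|^2.$$

Applying Cauchy–Schwarz separately to $i\le j$ and $i>j$ gives

$$\|A\|^2=\mathbb E\langle A,G\rangle\le\mathbb E\sum_i\sigma_i\|A^\top u_i\|\le\sqrt{B\,\mathbb E\|\Pi A\|^2}+\frac\epsilon2\|A\|.$$

If $\|A\|\ge\epsilon$, it follows that $\mathbb E\|\Pi A\|^2\ge\|A\|^4/(4B)$. This proves the first claim.

For the second, average $\tau=\lceil2\|s\|^2/(\delta\epsilon^2)\rceil$ fresh projected gradients at $X_t$ and take one step of size $1/L$. The state has size $O(r(m+n))$. While $\|\nabla f(X_t)\|>\epsilon$, smoothness gives an expected decrease of at least

$$\frac1{2L}\Big(\delta\epsilon^2-\frac{\|s\|^2}\tau\Big)\ge\frac{\delta\epsilon^2}{4L}.$$

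So the expected number of such periods is at most $4N/\delta$, and Markov's inequality finishes the proof. ∎

By (2), it suffices to verify $B\le\Gamma\nu^2$ and $\pi_{\min}\ge1/(\Gamma M)$ to obtain $K_{\mathcal R}\le C\Gamma N\kappa$. Hedged rules always have $\pi_{\min}\ge1/(2M)$.

**Upper bound in Theorem 3.4.** Hedge the rule with weights $\sigma_i\mathbf 1\{i\le j\}$. By (1), $1/\pi_i\le2(1+S/(r\sigma_i))$ for $i\le j$. Hence $\Gamma=2$ works. ∎

**Upper bound in Theorem 3.5.** The total weight is at most $\ell=\ln(1+M)$, so (1) gives $1/\pi_i\le3\ell(1+i/r)$. Since $is_i\le S$ for $i\le j$, we have $\sum_{i\le j}is_i^2\le S^2$. Hence $\Gamma=6\ell$ works. ∎

**Upper bound in Theorem 3.6.** Let $1\le p\le2$. By Hölder's inequality and the bound $s_i\le S/r$ for $r<i\le j$,

$$\sum_{i\le j}s_i^p\le r^{1-p/2}\|s\|^p+(S/r)^{p-1}S\le W_1:=2r^{1-p/2}\nu^p,$$

$$\sum_{i>j}s_i^p\le W_2:=m^{1-p/2}\epsilon^p .$$

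By (1),

$$\pi_i\ge c\min\Big\{1,\frac{r\sigma_i^p}{\max(W_1,W_2)}\Big\}+\frac1{2M}.$$

Suppose $W_1\ge W_2$, and put $y_i=\min\{1,\sqrt r\sigma_i/\nu\}$. Then $\pi_i\ge c(y_i^p+M^{-1})\ge cy_iM^{-(1-1/p)}$. We may therefore take

$$B=CM^{1-1/p}\big(\|s\|^2+\nu S/\sqrt r\big)\le CM^{1-1/p}\nu^2 .$$

Otherwise use $\sum_{i\le j}s_i^{2-p}\le\lambda^{1-p}S\le\epsilon^2\lambda^{-p}$. We may then take

$$B=C\|s\|^2+C\epsilon^2M^{1-p/2}(4d/r)^{p/2}\le CM^{1-p/2}\nu^2 .$$

In both cases $\Gamma=CM^{\gamma(p)}$ works. ∎

### A.2 A Chain with a Prescribed Gradient Spectrum

Let $\beta$ be a unit vector with positive entries, any two of which are equal or differ by a factor of at least $2$. Let $T$ have orthogonal columns of lengths $\beta_i$. For a matrix $R$ of the same shape and a value $v$ taken by $\beta$, let $R_v$ consist of the columns with $\beta_i=v$. Summing over the singular values $x$ of each $R_v$, define the smooth functions

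$$h(R)=\sum_v\sum_x\big(v\sqrt{v^2+x^2}-v^2\big),\qquad \psi(R)=\|\nabla h(R)\|^2=\sum_v\sum_x\frac{v^2x^2}{v^2+x^2}.$$

On block $v$, their gradients replace each singular value $x$ by $vx/\sqrt{v^2+x^2}$ and $2v^4x/(v^2+x^2)^2$, respectively. Both blocks therefore have operator norm at most $v$, both gradients have norm at most $1$, and $\langle\nabla h,\nabla\psi\rangle\ge0$. The two scalar maps are odd and $2$-Lipschitz. By symmetric dilation, the gradients are $2$-Lipschitz in Frobenius norm.

**Lemma A.1 (Potential).**

1. *If the columns of $R'-R$ lie in the range of an orthogonal projector $\Pi$, then $\psi(R')\ge\psi(R)-\|\Pi\nabla h(R)\|^2$.*
2. *For every $Y$, $\psi(Y-T)+\psi(Y+T)\ge2/5$.*

*Proof.* Work on one block. There $\psi(R)=\operatorname{tr}\phi(RR^\top)$, where $\phi(x)=v^2x/(v^2+x)$ is increasing and concave, and $\phi(RR^\top)=\nabla h\,\nabla h^\top$.

Let $y$ run over an orthonormal eigenbasis of $RR^\top$ compressed to $\ker\Pi$. Projection does not increase singular values, so Jensen's inequality gives

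$$\psi(R')\ge\psi((I-\Pi)R)=\sum_y\phi(y^\top RR^\top y)\ge\|(I-\Pi)\nabla h(R)\|^2 .$$

This proves Part 1.

For $P,Q\succeq0$, monotonicity of the inverse gives

$$\operatorname{tr}\phi(P+Q)=v^2\operatorname{tr}\big[(P+Q)(v^2I+P+Q)^{-1}\big]\le\operatorname{tr}\phi(P)+\operatorname{tr}\phi(Q).$$

Also $(R-R')(R-R')^\top\preceq2RR^\top+2R'R'^\top$ and $\phi(2x)\le2\phi(x)$. Hence $\psi(R-R')\le2\psi(R)+2\psi(R')$. Summing over blocks and using $\psi(2T)=4/5$ proves Part 2. ∎

We now add a clock $z\in\mathbb R^J$. Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$, and let $\chi=\sin^2\vartheta$. Fix a smooth nonincreasing function $V$, with bounded first and second derivatives, such that

$$V'(0)=0,\qquad V'\le-1\text{ on }(-\infty,-\tfrac12]\cup[\tfrac12,2],\qquad V=0\text{ on }[3,\infty).$$

For $0\le j\le J$, with the convention $\chi(z_0)=1$, put

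$$R^j=Y-(-1)^jT,\qquad q_j(z)=\chi(z_j)\prod_{i>j}(1-\chi(z_i)).$$

Set $g_J=h(R^J)$ and, for $j<J$,

$$g_j=h(R^j)-\big(1-\chi(20\psi(R^j))\big)(1+\tanh z_{j+1}).$$

For a large absolute constant $\Lambda$, the hard function is

$$F(Y,z)=\sum_{j=0}^Jq_j(z)g_j(Y,z)+\Lambda\sum_{j=1}^JV(z_j).$$

**Lemma A.2 (Chain).**

1. *$\nabla F$ is $C$-Lipschitz, $F(0)-\inf F\le CJ$, $\|\nabla_zF\|\le C\sqrt J$, and $\|(\nabla_YF)_v\|_{\rm op}\le Cv$.*
2. *If $z_J=0$, then $\|\nabla F\|^2\ge1/20$.*
3. *Suppose $j<J$ and $z_i=0$ for all $i>j$. Then $\partial_{z_i}F=0$ for $i>j+1$. Also $\partial_{z_{j+1}}F=0$ unless $\psi(R^j)<1/10$.*

*Proof.* **Part 1.** The number $q_j$ is the probability that $j$ is the last head among independent coins with biases $\chi(z_i)$. The probabilities of the coin outcomes are the squared entries of

$$\Psi=\bigotimes_{i=1}^J(\cos\vartheta(z_i),\sin\vartheta(z_i)).$$

The tensors obtained by rotating a subset of the factors through a right angle are orthonormal. Expanding derivatives in these tensors gives $\|\partial_\xi\Psi\|\le C\|\xi\|$ and $\|\partial_\xi^2\Psi\|\le C\|\xi\|^2$. By Cauchy–Schwarz,

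$$\sum_j|\partial_\xi q_j|\le C\|\xi\|,\qquad\sum_j|\partial_\xi^2q_j|\le C\|\xi\|^2 .$$

Now $\sum_jq_j=1$ and $|g_j-h(Y)|\le3$. Each $g_j$ has gradient and Hessian bounded by an absolute constant. The same is therefore true of $\sum_jq_jg_j$. Choose $\Lambda$ to exceed its gradient bound by $1$. The four claims follow from this, the bounds $V\ge0$ and $g_j\ge-2$, and the block bounds on $\nabla h$ and $\nabla\psi$.

**Part 2.** If some $z_i\in[1,2]$, then $\partial_{z_i}F\le-1$. Otherwise the $q_i$ are locally constant, and $q_j=1$ for some $j<J$ with $z_{j+1}<1$. Then $\nabla_YF$ is $\nabla h(R^j)$ plus a nonnegative multiple of $\nabla\psi(R^j)$, so $\|\nabla_YF\|^2\ge\psi(R^j)$. If $\psi(R^j)<1/20$, we have instead

$$-\partial_{z_{j+1}}F=-\Lambda V'(z_{j+1})+\tanh'(z_{j+1})\ge3/4.$$

**Part 3.** Since $V'(0)=\chi'(0)=0$, for $i>j$ we have $\partial_{z_i}F=-q_{i-1}(1-\chi(20\psi(R^{i-1})))$. Moreover $q_{i-1}=0$ when $i>j+1$. ∎

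### A.3 Hiding the Chain in Noise

**Lemma A.3.** *There is an absolute integer $C_0$ with the following property. Let $k=\lfloor m/8\rfloor$, and suppose that*

$$M\ge C_0,\qquad s_i=0\ \text{ for }i>k,\qquad C_0\le N\le\min\{16\|s\|^2/\epsilon^2,\ e^{m/C_0}\}.$$

*Let $0\le b_i\le s_i$ with $\|b\|\ge C_0\epsilon$. Put $a_i=b_i^2/s_i$, with $a_i=0$ if $s_i=0$. Let $\mu\|b\|^2$ be the sum of the $r$ largest $a_i^2$, and assume $\mu\le1/C_0$. Then*

$$K^*(s,\epsilon)\ge\frac{cN}{\mu+1/M}.$$

*For a sampling rule whose $\pi_i(s)$ agree on equal positive $s_i$, the same bound holds for $K_{\mathcal R}$ with $\mu$ replaced by $\sum_i\pi_i(s)a_i^2/\|b\|^2$. For GoLore, $K_{\mathcal R}\ge cNM$.*

*Proof.* Constants in this proof do not depend on $C_0$.

**Step 1: the objective.** Round the positive entries of $b$ down to powers of two and normalize them to obtain $\beta$. Then $\beta_i\le2b_i/\|b\|$.

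Split the rows into a space $\mathcal C$ of dimension $k$ and its complement $\mathcal W$. Use $J+1$ groups of $k$ columns, adding unused columns if needed. Let $Y$ be the part of the first group that lies in rows $\mathcal W$ and in columns with $b_i>0$. Let $Z_1,\dots,Z_J$ be the other groups restricted to rows $\mathcal C$, and put

$$z_j=\langle\operatorname{diag}(s_1,\dots,s_k),Z_j\rangle/\|s\|.$$

With $L'=L/C$, define

$$f(X)=\frac{25\epsilon^2}{L'}F\Big(\frac{L'}{5\epsilon}(Y,z)\Big).$$

From now on $Y$ and $z$ denote the rescaled variables. Take $J=\lfloor c_1N\rfloor$ for a small constant $c_1$, so that $J\ge2$ when $C_0$ is large. By Lemma A.2, Assumption 3.1 holds, and $\|\nabla f\|>\epsilon$ whenever $z_J=0$. The clock part $\nabla_Zf$ has singular values $5\epsilon\|\nabla_zF\|s_i/\|s\|\le s_i/2$.

**Step 2: the oracle.** At a given $X$, consider

$$H=[\nabla_YF,\ \nabla h(Y-T),\ \nabla h(Y+T)].$$

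Deleting the columns with $\beta_i>v$ leaves operator norm at most $Cv$, because the values of $\beta$ decrease geometrically. So the sorted singular values of $H$ are bounded by the sorted entries of $C\beta$, each repeated three times. Hence there are orthonormal vectors $e_{i\rho}\in\mathcal W$, for $i\le k$ and $\rho\in\{1,2,3\}$, such that

$$HH^\top\preceq\frac C{\|b\|^2}E^2,\qquad E=\sum_{i,\rho}b_ie_{i\rho}e_{i\rho}^\top.\tag{3}$$

Extend this family by orthonormal vectors $y_1,\dots,y_k\in\mathcal W$. Let $A$ be the gradient of $f$ in the first column group.

For each $\rho$, form the $k\times k$ matrix with columns $6A^\top e_{i\rho}/b_i$, using zero when $b_i=0$. By (3), its operator norm is at most $C\epsilon/\|b\|\le1$. It is therefore the mean of a random orthogonal matrix $[o_1,\dots,o_k]$, obtained by replacing its singular values with random signs of the same means.

With probability $1/2$, the oracle returns $2\nabla_Zf$. With probability $1/6$ for each $\rho$, it returns

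$$G=\sum_{i\le k}\Big(b_ie_{i\rho}\pm\sqrt{s_i^2-b_i^2}\,y_i\Big)o_i^\top\tag{4}$$

in the first column group, with an independent fair sign. The mean is $\nabla_Zf+A=\nabla f$, so Assumption 3.2 holds. The matrix (4) has spectrum exactly $s$, and its left singular vectors, read off from (4), satisfy $Eu_i=a_ie_{i\rho}$.

**Step 3: one period.** Let $\Pi'$ project onto the image of $\operatorname{range}\Pi_t$ under orthogonal projection to $\mathcal W$. All changes of $Y$ in period $t$ have columns in this space. Put

$$D_t=\max_\pm\|\Pi'\nabla h(Y_t\pm T)\|^2.$$

By Lemma A.1, throughout the period each of $\psi(Y\pm T)$ is at least its initial value minus $D_t$.

Let $\mathcal U$ be the column space of $G_t$ for a sample of the form (4), and let $\mathcal U=0$ for a clock sample. Let $\mathcal N$ be the projection of $\operatorname{range}\Pi_t$ onto $\mathcal W\cap\mathcal U^\perp$. Splitting $\Pi'$ along $\mathcal U$ and $\mathcal U^\perp$ and using (3) gives

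$$D_t\le\frac C{\|b\|^2}\sum_ia_i^2\|\Pi'u_i\|^2+C\zeta,\qquad\zeta=\frac{\|EP_{\mathcal N}\|^2}{\|E\|^2}.\tag{5}$$

Here $P_{\mathcal N}$ projects onto $\mathcal N$, and the sum is absent for a clock sample. The numbers $\|\Pi'u_i\|^2$ lie in $[0,1]$ and add up to at most $r$, so the first term is at most $C\mu$.

By (M1), given its dimension, $\mathcal N$ is uniformly distributed in a space of dimension at least $m/2$. For a unit vector $e$, the variable $\|P_{\mathcal N}e\|^2$ is thus dominated by a Beta variable. Jensen's inequality against a $\chi_r^2$ variable gives $\mathbb E\exp(m\|P_{\mathcal N}e\|^2/8)\le2^{r/2}$. Since $\zeta$ is a convex combination of such variables, it obeys the same bound, and $\mathbb E\zeta\le2/M$. For large $C_0$ we conclude that, conditionally on the past,

$$\mathbb ED_t\le C(\mu+1/M),\qquad\Pr(D_t>1/20)\le e^{-cm}.\tag{6}$$

For a sampling rule, $\operatorname{range}\Pi_t$ splits along $\mathcal U$ and $\mathcal U^\perp$. Hence $\Pi'u_i=\Pi_tu_i$ and $\mathbb E\|\Pi'u_i\|^2=\pi_i(s)$. For GoLore, $\Pi'$ is uniform in $\mathcal W$, so $\mathbb E\|\Pi'u_i\|^2\le2/M$. Substituting in (5) gives the corresponding versions of the first bound in (6).

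**Step 4: counting.** Suppose that an iterate with $z_J\ne0$ occurs within $K$ periods, and that every $D_t\le1/20$. By (M2) and Part 3 of Lemma A.2, there are periods $t_0\le\dots\le t_{J-1}$ such that period $t_j$ contains a point with $\psi(R^j)<1/10$.

At the start of period $t_j$, we then have $\psi(R^j)<3/20$. Part 2 of Lemma A.1 gives $\psi(R^{j+1})>1/4$ at that point. For $j<J-1$, this value falls below $1/10$ during period $t_{j+1}$, so

$$\sum_{t_j<t\le t_{j+1}}D_t>\frac14-\frac1{10}-\frac1{20}=\frac1{10}.$$

These ranges are disjoint. Hence $\sum_{t<K}D_t\ge(J-1)/10$.

Take $K\le cN/(\mu+1/M)$. By Markov's inequality, the last event has probability at most $1/4$. Since $K\le me^{m/C_0}$, the probability that some $D_t$ exceeds $1/20$ is also at most $1/4$. So with probability at least $1/2$, every iterate has $\|\nabla f\|>\epsilon$. The two rule-specific bounds follow in the same way. ∎

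### A.4 Lower Bounds

Setting $s_i=0$ for $i>k$ only shrinks the problem class. A nonnegative nonincreasing vector keeps at least $1/16$ of its squared norm under this truncation.

**Lower bound in Theorem 3.4.** Let $C_*=32C_0$ and $\epsilon'=C_*\epsilon$. Consider the two choices

$$b_i^2=s_i\min\{s_i,\lambda(s,\epsilon')\}\qquad\text{and}\qquad b_i=\epsilon's_i/\|s\|,$$

each truncated at $k$. Both have $\|b\|\ge\epsilon'/4$. The first has $a_i\le\lambda(s,\epsilon')$, so $\mu\le16r/d(s,\epsilon')$. The second has $\mu\le16\epsilon'^2/\|s\|^2$. The better choice satisfies

$$\mu\le\frac{32}{d(s,\epsilon')/r+\|s\|^2/\epsilon'^2}\le\frac{32C_*^2}N\le\frac1{C_0}.$$

Lemma A.3 applies, and $\mu+1/M\le33/\kappa(s,\epsilon')$. ∎

In the remaining examples, $b$ equals $s$ on a window of indices and is zero elsewhere, so $a=b$. We set $\epsilon=\|b\|/C_0$. For the statements about overhead we take $N=C_0$.

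**Lower bound in Theorem 3.6.** Hedging adds at most $1/M$ to each upper bound on $\pi_i$, so it does not affect the argument.

*Case $p\le\sqrt2$.* Let the window consist of the first $C_0r$ indices, with $s_i=1$ there. Let the remaining entries up to $k$ equal $\epsilon/(4\sqrt m)\asymp M^{-1/2}$. Then $\mu=1/C_0$. The equation defining $\lambda(s,\epsilon/2)$ gives $\epsilon^2/4\le C_0r\lambda+\epsilon^2/16$. Hence $\lambda\ge c$ and $\kappa(s,\epsilon/2)\le C$. By (1), $\pi_i\le CM^{p/2-1}$ on the window. Lemma A.3 gives overhead at least $cM^{1-p/2}$.

*Case $p\ge\sqrt2$.* Put $u=\max\{C_0,\lceil M^{1/p}\rceil\}$. Let $s$ have $2r$ entries equal to $1$, followed by a window of $ur$ entries equal to $1/u$. This fits within $k$ entries for large $M$. We have $\mu=1/u$, $\epsilon^2\asymp r/u$ and $\|s\|_1=3r$, so $\kappa(s,\epsilon/2)\le Cu$. By (1), $\pi_i\le u^{-p}\le1/M$ on the window. Lemma A.3 gives overhead at least $cM/u\ge cM^{1-1/p}$. ∎

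**Proof of Corollary 4.1.** Constants may now depend on $\alpha$. Use the window $(ur,2ur]$. Then

$$\epsilon^2\asymp ru^{1-2\alpha},\qquad\mu\le C/u,\qquad\|s\|^2\asymp r,\qquad\|s\|_1\asymp rM^{1-\alpha}.$$

Comparison with an integral gives $\sum_is_i\min\{s_i,x\}\le Crx^{2-1/\alpha}$. Therefore $\lambda(s,\epsilon/2)\ge cu^{-\alpha}$. It follows that $\kappa(s,\epsilon/2)\le Cu$ and, by (2), $S\le Cru^{1-\alpha}$.

Theorems 3.4 and 3.5 give the upper bounds in the last two rows. For SARA, (1) allows $B=\|s\|^2+S\|s\|_1/r$ in Lemma 3.3, which gives $O(Nu^\alpha M^{1-\alpha})$.

All the lower bounds follow from Lemma A.3. On the window of the truncated spectrum, (1) gives $\pi_i\le Cu^{-\alpha}M^{\alpha-1}$ for SARA, while $\pi_i=0$ for GaLore. ∎

**Lower bound in Theorem 3.5.** Take the preceding spectrum with $\alpha=3/4$, truncated at $k$. Let $u$ range over the powers of two in $[C,\sqrt M]$. This gives at least $c\log M$ disjoint windows. Since $\sum_i\pi_i(s)=r$, one window has total inclusion probability at most $Cr/\log M$. For that window,

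$$\frac{\sum_i\pi_ia_i^2}{\|b\|^2}+\frac1M\le\frac C{u\log M}.$$

Lemma A.3 gives $K_{\mathcal R}\ge cNu\log M$, whereas $\kappa(s,\epsilon/2)\le Cu$. ∎

## Appendix B: Limitations

Our results are worst-case bounds on the number of subspaces. We do not claim that the total number of samples is optimal. The two sides of Theorem 3.4 differ by a constant factor in the accuracy, and the lower bound needs the stated parameter range and $n$ of order $mN$. It does not cover subspace tracking, which violates (M1), or methods such as Fira that also update outside the subspace. The separations concern large $m/r$, and we report no experiments.
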